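# Minimax-Optimal Selective Modeling in Open and Typed Multiagent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans among many peers, who leave and return over time, may be able to model only some of them. Eck, Shah, Doshi, and Soh (2020) bounded the resulting regret by a quantity that grows linearly with the numbers of action configurations and observations. We determine the optimal regret up to absolute constants. Suppose that the agent has $A$ actions, reward range $\Delta$, and effective horizon $H$, and models $n\le N/2$ of its $N$ neighbors. Once $n$ exceeds a constant times the horizon times $\log A$, the minimax regret is

$$\Theta\Big(\Delta H\min\Big\{1,\sqrt{\kappa NH\log A/n}\Big\}\Big),$$

where $\kappa$ is the $\chi^2$-information between a neighbor's identity and its behavior. We also find the rate for larger $n$, until the unmodeled fraction is exponentially small in $H$. The rate does not depend on the numbers of states, observations, or configurations. Rewards and transitions may depend arbitrarily on the configuration, and neighbors may have hidden presence dynamics with unlimited memory. The rate is attained by a new extrapolation rule, and the usual rules based on sample proportions do not attain it.

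## 1 Introduction

In an **open** multiagent system, an agent cannot count on its peers being there. A robot fighting a wildfire must allow for teammates that are away refilling, and a ride-sharing car must allow for rivals that are busy with passengers. Predicting a peer therefore takes a model of both its choices and its presence. When there are many peers, obtaining and solving all of these models is expensive.

Early work on individual planning under openness treated small groups (Chandrasekaran et al. 2016), while work on large populations treated closed systems (Sonu, Chen, and Doshi 2017). Eck et al. (2020) joined the two by modeling a random sample of neighbors and extrapolating to the rest. Their main theorem bounds the regret of doing so. Subsampling has since been analyzed in mean-field reinforcement learning, for rewards that are averages over agents or are Lipschitz in the empirical distribution (Anand, Karmarkar, and Qu 2024; Anand et al. 2026). Those conditions are a poor fit for wildfire suppression, where a fire recedes only if the number of agents fighting it reaches a threshold.

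In this paper, we establish how much regret selective modeling must cost when no such smoothness is assumed. We prove (*i*) an upper bound that accounts for every step from the sample to the executed policy, and (*ii*) a matching lower bound for all planners, including those that choose adaptively whom to model. We also show that (*iii*) when few neighbors are present at a time, the number of models needed does not grow with the population, and that (*iv*) extrapolating sample proportions can incur constant regret where the optimal regret vanishes.

## 2 Background

We describe the planning problem of the subject agent and then the models of its neighbors.

### 2.1 Planning Framework

We work with the many-agent form of the I-POMDP-Lite (Hoang and Low 2013; Eck et al. 2020). All sets are finite.

- The subject agent $i$ has states $S$, actions $A_i$, observations $\Omega_i$, and an initial belief. We write $A=|A_i|\ge2$ and $L=\lceil\log_2A\rceil$.
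- Its neighbors are divided into frames $\theta$, with $N_\theta$ neighbors in frame $\theta$.
- At each step $t=0,\dots,k-1$, the subject chooses $a_t$ from its past actions and observations, and each neighbor chooses an action from a set $Y$. An absent neighbor takes the action NOOP.
- Rewards lie in an interval of length $\Delta$ and are discounted by $\gamma\in(0,1]$. The effective horizon is $H=\sum_{t<k}\gamma^t$.

Let $J(\pi)$ be the expected discounted reward of policy $\pi$ against the true neighbors. The **regret** of $\pi$ is $\max_{\pi'}J(\pi')-J(\pi)$. Our bounds hold for each initial belief, in expectation over the choice of modeled neighbors.

### 2.2 Anonymity and Presence

The **configuration** $C_t$ records how many neighbors of each frame take each action. Under frame-action anonymity (Sonu, Chen, and Doshi 2017), the reward and the law of $(s_{t+1},o_{t+1})$ depend only on $(s_t,a_t,C_t)$. This dependence is known to the subject and is otherwise arbitrary.

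A neighbor's **local history** at depth $t$ is $h_t=(s_0,y_0,\dots,s_{t-1},y_{t-1},s_t)$, where the $y$'s are its own actions. The **model** of neighbor $j$ is a kernel $p_j(y\mid h)$. Given the past, neighbors act independently according to their models.

This covers a Nested-MDP policy together with a private presence or suppressant variable driven by the states and the neighbor's own actions. One obtains $p_j$ by filtering out that variable. Like Eck et al., we take the full collection of models as the truth and study only the loss from using part of it. To *model* neighbor $j$ is to obtain $p_j$.

## 3 Many-Agent Planning under Openness

### 3.1 Challenges of Bounding the Regret

Eck et al. treat the configuration as multinomial, with proportions estimated from the modeled neighbors. If each configuration probability is wrong by at most $\epsilon_{P(C)}$, their Theorem 2 bounds the regret by

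$$2\epsilon_{P(C)}|\mathcal C|R_{\max}\Big[\gamma^{k-1}+\frac1{1-\gamma}\Big(1+\frac{3\gamma|\Omega_i|}{1-\gamma}\Big)\Big],\tag{1}$$

where $\mathcal C$ is the set of configurations and $R_{\max}$ bounds the absolute reward.

Combined with their sampling results, this bound is uninformative whenever a neighbor is left out. Take one frame and $n<N$. Their Theorem 1 certifies a margin of error $e$ on the proportions only if

$$e\ge\frac{t^*}{2}\sqrt{\frac{N-n}{n(N-1)}}\ge\frac{t^*}{2N},$$

where $t^*>1.95$ is the Student quantile at 95% confidence. Summed over configurations, the bounds in their Corollary 1 equal $(1+|Y|e)^N-1$, which is at least $t^*$ for $|Y|\ge2$. The value certified for (1) then exceeds $2R_{\max}/(1-\gamma)$, a bound that every policy satisfies.

Simulation lemmas convert model error into regret more efficiently than (1) does (Lee et al. 2023; Lobel and Parr 2024). They do not say how large the model error is, and three difficulties arise there:

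1. Counts of non-identical neighbors are not multinomial, and hidden presence correlates them over time.
2. Neighbors affect one another through the state.
3. The policy is chosen after the sample is drawn, so it may seek out the situations in which the sample is least representative.

### 3.2 Selectively Modeling Neighbors

A sample is informative to the extent that the members of a frame resemble each other. We measure this by how well one could identify a neighbor by watching it for an episode.

A **probe** $\nu$ is any randomized rule that chooses each state from the earlier states and actions of a single neighbor. Let $P_j^\nu$ be the law of $h_k$ when $\nu$ is run against neighbor $j$, and let $\bar P^\nu$ be the average of these laws over the frame.

**Definition 1 (Heterogeneity).** The heterogeneity of frame $\theta$ is

$$\kappa_\theta=\sup_\nu\frac1{N_\theta}\sum_{j\in\theta}\chi^2\big(P_j^\nu\,\|\,\bar P^\nu\big).$$

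Neighbors with the same model have $\kappa_\theta=0$, however unpredictably they come and go. Our planner does not need to know $\kappa_\theta$.

#### Estimating configuration probabilities

Fix a frame and omit the subscript $\theta$. The likelihood of a local history under model $j$ is $w_j(h_t)=\prod_{u<t}p_j(y_u\mid h_u)$. For a list $G$ of neighbors, define

$$p_G(y\mid h)=\frac{\sum_{j\in G}w_j(h)\,p_j(y\mid h)}{\sum_{j\in G}w_j(h)},\tag{2}$$

with NOOP as the prediction when the denominator vanishes. This kernel describes a member of $G$ who is drawn at random once and whose identity stays hidden. Let $d(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance.

> **Algorithm 1: Extrapolation from at most $n$ of $N$ neighbors**
>
> **If $n\le N/2$:** Before planning, draw $n$ neighbors uniformly with replacement. To predict at a history $h$ of depth $t$:
>
> 1. Form $B=2tL+1$ disjoint groups $G_1,\dots,G_B$, each of $\lfloor n/B\rfloor$ consecutive draws.
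> 2. Find the $b$ that minimizes the median, over all $b'$, of $d\big(p_{G_b}(\cdot\mid h),p_{G_{b'}}(\cdot\mid h)\big)$.
> 3. Return $\hat p(\cdot\mid h)=p_{G_b}(\cdot\mid h)$.
>
> **If $N/2<n<N$:** Before planning, draw a uniformly random set $G$ of $n$ neighbors. Return $\hat p=p_G$.

In the **extrapolated problem**, all $N_\theta$ members of frame $\theta$ follow $\hat p_\theta$, each with its own local history. The subject executes an optimal policy $\hat\pi$ for that problem.

A frame that is modeled in full keeps its true models and is omitted from all sums below. For the other frames we assume $2kL\le n_\theta<N_\theta$, and we define

$$\psi_\theta(x)=\min\Big\{N_\theta-n_\theta,\ \frac{xL}{\ln\big(N_\theta/(N_\theta-n_\theta)\big)}\Big\}.\tag{3}$$

The extrapolated problem is accurate for all policies simultaneously.

**Theorem 1 (Error bound on trajectory probabilities).** *For $t<k$, let $\delta_t(\pi)$ be the total variation distance between the true and extrapolated laws of $(s_u,a_u,C_u)_{u\le t}$ under $\pi$. Then*

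$$\mathbb E\sup_\pi\delta_t(\pi)\le16\sum_\theta\kappa_\theta+600\sqrt{\sum_\theta\kappa_\theta\,\psi_\theta(t+1)}.$$

The proof is in Appendix A. We have not optimized the constants.

#### Regret bounds

Our main result takes the place of (1).

**Theorem 2 (Regret bound).** *The expected regret of $\hat\pi$ is at most*

$$\Delta H\min\Big\{1,\ 32\sum_\theta\kappa_\theta+1200\sqrt{\sum_\theta\kappa_\theta\,\psi_\theta(H)}\Big\}.$$

The proof is in Appendix B. The factors $|\mathcal C|$ and $|\Omega_i|$ are gone, and the true configurations need not be multinomial.

For the converse, a *planner* is any randomized procedure that knows the environment, obtains at most $n$ models, and outputs a policy. It may choose each neighbor after seeing the earlier models, and its computation is unlimited.

**Theorem 3 (Regret lower bound).** *Fix $A\ge2$, $\kappa>0$, and $k,\gamma$ with $H\ge2$. Let $1\le n\le(1-A^{-\lfloor H/2\rfloor})N$. There is an environment with one frame of $N$ neighbors, two neighbor actions, one observation, and a threshold reward, in which every planner has expected regret at least*

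$$\frac{\Delta H}{2000}\min\big\{1,\sqrt{\kappa\,\psi(H)}\big\}$$

*against some population of heterogeneity at most $\kappa$.*

The proof is in Appendix C.

#### How many neighbors to model?

The two bounds agree. The following corollaries are proved in Appendix D.

**Corollary 1 (Minimax regret).** *For one frame, $H\ge2$, and $2kL\le n\le(1-A^{-\lfloor H/2\rfloor})N$, the minimax regret over problems of heterogeneity at most $\kappa$ is*

$$\Theta\big(\Delta H\min\{1,\sqrt{\kappa\,\psi(H)}\}\big),$$

*with absolute constants. The range includes every $n$ from $2kL$ to $N/2$, and there $\psi(H)=\Theta(NHL/n)$.*

For small $\varepsilon$, regret $\varepsilon\Delta H$ thus takes $\Theta(\kappa NH\log A/\varepsilon^2)$ models, whenever this number lies between $2kL$ and $N/2$.

Beyond $N/2$, progress is slow. The finite population correction of survey sampling would suggest a squared error proportional to $(N-n)/N$, but this fraction enters (3) through a logarithm. If $A^{\lfloor H/2\rfloor}\ge N>2kL$, omitting even one neighbor costs $\Theta(\Delta H\min\{1,\sqrt\kappa\})$ in the worst case.

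Openness can itself make $\kappa$ small, because absent neighbors all look alike.

**Corollary 2 (Sparse presence).** *Consider one frame with $2kL\le n\le N/2$. Suppose that neighbors have $m$ actions besides NOOP, and that each is present with probability at most $\lambda/N$ given any local history. However much their models differ, the expected regret of $\hat\pi$ is*

$$O\big(\Delta H\sqrt{\lambda mkHL/n}\big).$$

Here $\lambda$ bounds the expected number present at one time, and $N$ does not appear.

#### Which neighbors to model?

By Theorem 3, adaptive selection within a frame improves on uniform sampling by at most a constant factor in the worst case. Frames may be subdivided by any known attribute, such as location, and Theorem 2 then applies with the heterogeneities of the parts.

When every $n_\theta\le N_\theta/2$, the bound is governed by $\sum_\theta\kappa_\theta N_\theta/n_\theta$. Apart from rounding and the range constraints, a fixed budget minimizes this sum at $n_\theta\propto\sqrt{\kappa_\theta N_\theta}$. This is the analogue of Neyman's (1934) allocation.

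## 4 Planning with the Extrapolated Model

The extrapolated problem is a POMDP whose hidden state includes the local histories. It can be simulated by storing, for each simulated neighbor, its likelihoods under the $n$ sampled models. Monte Carlo tree search (Silver and Veness 2010) therefore applies, and a solver's suboptimality in the extrapolated problem adds to the bound of Theorem 2. The saving is in the number of models obtained and solved. We claim no saving in time per simulation, since all $N$ neighbors are still simulated.

Our approach differs from earlier ones in the following respects. Eck et al. (2020) scale up the realized actions of the modeled neighbors, which also scales up their chance absences. We extrapolate the models and give each simulated neighbor its own randomness.

Anand, Karmarkar, and Qu (2024) and Anand et al. (2026) obtain gaps of $\tilde O(n^{-1/2})$ for cooperative teams that subsample $n$ agents. Their smoothness conditions do not give such a gap here, since a threshold on a count has Lipschitz constant of order $N$ in the empirical distribution. Theorem 3 shows that no bound tending to zero with $n$ alone is possible in our setting.

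Han and Niles-Weed (2024) and Liang and Han (2025) compare a randomly permuted family of *independent* variables with independent draws from its average. We take from the former the role of $\chi^2$-information and the expression of the likelihood ratio as a permanent. Their second-moment calculations rely on independence across coordinates, which feedback through the state destroys. We instead bound the permanent from below on each trajectory.

The selection step of Algorithm 1 is the metric median-of-means rule of Nemirovsky and Yudin (1983); see also Hsu and Sabato (2016). Pananjady and Wainwright (2019) used median-of-means for policy evaluation. Here it keeps the planner from exploiting a few unusual members of its own sample.

## 5 Examples

Two calculations show why the extrapolation rule must change. A neighbor is *active* if it does not take NOOP.

**Scaling up realized actions.** Let $k=1$ and $2\le n\le N/2$. Each neighbor is active with probability $1/N$. The subject may take a sure reward of $0.49\Delta$, or a gamble that pays $\Delta$ if nobody is active and zero otherwise. The gamble succeeds with probability at most $1/e$.

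The configuration sampler of Eck et al. predicts no activity whenever the modeled neighbors are all inactive. This has probability at least $1-n/N\ge1/2$. A planner using that sampler therefore gambles and has regret above $0.12\Delta$. Since $\kappa=0$, our planner has zero regret.

**Averaging action probabilities.** One might instead average the action probabilities of $n$ distinct modeled neighbors. Let $k=2$, $\gamma=1$, and $n=\lceil\sqrt N\rceil$, with $N$ large. In the first step, neighbors are idle and the subject chooses a sure reward of $0.85\Delta$ or one of $N$ locations. At location $z$, neighbor $z$ is active with probability $(n+1)/N$, and every other neighbor with probability $1/N$. The subject earns $\Delta$ if anyone is active.

Each location succeeds with probability at most $1-e^{-1}(1-(n+1)/N)<0.7$. At the location of a modeled neighbor, the sample average is $2/N$, so the predicted success probability exceeds $1-e^{-2}>0.86$. The planner gives up the sure reward and has regret above $0.15\Delta$. Here $\kappa\le2(n/N)^2$, so Theorem 2 gives our planner regret $O(\Delta N^{-1/4}\sqrt{\log N})$.

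## 6 Concluding Remarks

The cost of selective modeling is determined by the heterogeneity of the neighbors, the fraction modeled, and the quantity $H\log A$, which measures how many situations the subject can steer toward. We have found this cost up to constants for one frame. Three cases remain open: samples smaller than $2kL$, unmodeled fractions below $A^{-\lfloor H/2\rfloor}$, and the exact way in which several frames combine. Our constants are also too large to certify performance with a few dozen agents.

## Appendix A. Proof for Theorem 1

**Strategy.** Let $\bar p$ be the kernel (2) with $G$ equal to the whole frame. In the **pooled problem**, each partly modeled frame has $N_\theta$ slots, all following $\bar p_\theta$. This problem does not depend on the sample, and we write $\bar{\mathbb P}^\pi$ and $\bar{\mathbb E}^\pi$ for its law and expectation. Lemmas 1–3 compare it with the true problem. Lemmas 4 and 5 compare it with the extrapolated problem.

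Fix a frame and a history $h$ with $\bar w(h)=\frac1N\sum_jw_j(h)>0$. Only such histories occur in the pooled problem. Suppressing $h$, define

$$r_j=\frac{w_j}{\bar w},\qquad z_j=\Big(r_j\,\frac{p_j(y)-\bar p(y)}{\sqrt{\bar p(y)}}\Big)_{y:\,\bar p(y)>0},$$

$$D=\frac1N\sum_j(r_j-1)^2,\qquad v=\frac1N\sum_j\|z_j\|^2.$$

Vector norms are Euclidean. We have $\sum_j(r_j-1)=0$ and $\sum_jz_j=0$. If $r_j>0$, the support of $p_j$ is contained in that of $\bar p$.

**Lemma 1 (Moments in the pooled problem).** *Fix a policy, and let $h_t^\ell$ be the history of slot $\ell$. Then $D(h_t^\ell)$ is a submartingale, and*

$$\bar{\mathbb E}^\pi\sum_{t<k}v(h_t^\ell)=\bar{\mathbb E}^\pi D(h_k^\ell)\le\kappa.$$

*For distinct slots $\ell,\ell'$ of the frame, $\bar{\mathbb E}^\pi\big[(r_j(h_k^\ell)-1)(r_j(h_k^{\ell'})-1)\big]=0$.*

**Proof.** We have $r_j(h_0)=1$ and

$$r_j(h_{t+1})=r_j(h_t)\,\frac{p_j(y_t\mid h_t)}{\bar p(y_t\mid h_t)}.$$

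Given the entire past, the slots draw their actions independently from $\bar p$. So $r_j(h_t^\ell)$ is a martingale whose next increment has conditional variance $\|z_j(h_t^\ell)\|^2$. The product $r_j(h_t^\ell)r_j(h_t^{\ell'})$ is also a martingale. This proves everything except the comparison with $\kappa$.

The conditional laws of each state, given the earlier states and the earlier actions of slot $\ell$, define a probe $\nu$. The history $h_k^\ell$ has law $\bar P^\nu$, and $r_j$ is the density of $P_j^\nu$ with respect to it. Definition 1 gives $\bar{\mathbb E}^\pi D(h_k^\ell)\le\kappa$. $\square$

**Lemma 2 (Lower bound on a permanent).** *Let $W$ be a nonnegative $N\times N$ matrix with row sums $1$ and column sums $1+c_j$. Put $F=\sum_{\ell,j}(W_{\ell j}-1/N)^2$. Then*

$$\Big(1-\frac{N^N}{N!}\operatorname{per}W\Big)_+\le8\big(F+\|c\|^2\big).$$

**Proof.** We use Gurvits's (2008) form of the van der Waerden inequality, valid for every nonnegative matrix:

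$$\frac{N^N}{N!}\operatorname{per}W\ge\inf_{\xi\in(0,\infty)^N}\frac{\prod_\ell(W\xi)_\ell}{\prod_j\xi_j}.\tag{4}$$

We may assume $F+\|c\|^2\le1/8$. The symmetric matrix $\Lambda=\operatorname{diag}(1+c)-W^\top W$ satisfies $\Lambda\mathbf 1=0$. For $x\perp\mathbf 1$ we have $\|Wx\|^2\le F\|x\|^2$, so

$$x^\top\Lambda x\ge(1-\|c\|-F)\|x\|^2\ge\tfrac12\|x\|^2.$$

Since $c\perp\mathbf1$, there is an $x\perp\mathbf1$ with $\Lambda x=c$ and $\|x\|\le2\|c\|$. Define

$$Q_{\ell j}=W_{\ell j}\big(1-x_j+(Wx)_\ell\big).$$

Its rows sum to $1$, and column $j$ sums to $1+c_j-(\Lambda x)_j=1$. It is nonnegative because $(Wx)_\ell$ is an average of coordinates of $x$, whence $|x_j-(Wx)_\ell|\le\sqrt2\|x\|\le1$.

Omitting zero entries and using $\ln u\le u-1$,

$$\sum_{\ell,j}Q_{\ell j}\ln\frac{Q_{\ell j}}{W_{\ell j}}\le\sum_{\ell,j}\frac{(Q_{\ell j}-W_{\ell j})^2}{W_{\ell j}}=x^\top\Lambda x=x^\top c\le2\|c\|^2.$$

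The weighted AM–GM inequality gives $(W\xi)_\ell\ge\prod_j(W_{\ell j}\xi_j/Q_{\ell j})^{Q_{\ell j}}$. Multiply over $\ell$ and use the column sums of $Q$. The infimum in (4) is then at least $e^{-2\|c\|^2}\ge1-2\|c\|^2$. $\square$

**Lemma 3 (Pooling error under feedback).** *For every policy, the true and pooled laws of $(s_t,a_t,C_t)_{t<k}$ are within total variation distance $16\sum_\theta\kappa_\theta$.*

**Proof.** In the true problem, assign the models of each partly modeled frame to its slots by an independent uniform permutation. By anonymity, this does not change the law in question.

Consider a full trajectory, including observations and the action of every slot. Its probabilities in the two problems share all factors except those for the slots' actions. For one frame, these factors are

$$\frac1{N!}\sum_\sigma\prod_\ell w_{\sigma(\ell)}(h_k^\ell)\qquad\text{and}\qquad\prod_\ell\bar w(h_k^\ell),$$

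respectively. Their ratio is $\mathcal L_\theta=(N^N/N!)\operatorname{per}W$, where $W_{\ell j}=r_j(h_k^\ell)/N$ has row sums $1$. The distance is therefore at most

$$\bar{\mathbb E}^\pi\Big(1-\prod_\theta\mathcal L_\theta\Big)_+\le\sum_\theta\bar{\mathbb E}^\pi(1-\mathcal L_\theta)_+.$$

For this $W$, we have $F=\frac1N\sum_\ell D(h_k^\ell)$ and $c_j=\frac1N\sum_\ell(r_j(h_k^\ell)-1)$. Lemma 1 gives $\bar{\mathbb E}^\pi\|c\|^2=\bar{\mathbb E}^\pi F\le\kappa$. Lemma 2 completes the proof. $\square$

**Lemma 4 (Extrapolation error at one history).** *Put $\eta_t=6400\,\psi(t+1)/N$. For every history $h$ of depth $t<k$ with $\bar w(h)>0$, the following holds with $\eta=\eta_t$, the expectation being over the sample:*

$$\eta D\le1\quad\Longrightarrow\quad\mathbb E\big(d^2(\hat p,\bar p)-\eta v\big)_+\le A^{-2t}\,\eta\,(v+D).\tag{5}$$

**Proof.** If (5) holds for some $\eta>0$, it holds for every larger one. It suffices to prove it for some $\eta\le\eta_t$. Write $q=1-n/N$.

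For a list $G$, let $Z_G$ be the average of $r_j$ over $G$, and let $U_G$ be the squared norm of the average of $z_j$. If $Z_G>0$, then $\chi^2(p_G\|\bar p)=U_G/Z_G^2$. Since $d^2\le\min\{\chi^2,2\}$,

$$d^2(p_G,\bar p)\le4U_G+2\cdot\mathbf1\{Z_G<1/2\}.\tag{6}$$

*Case 1: $n\le N/2$.* Let $s=tL$, so that $B=2s+1$. The group size satisfies $g=\lfloor n/B\rfloor\ge n/(4(t+1)L)$. Take $\eta=1152/g$.

We have $n/N\le\ln(1/q)\le(2\ln2)\,n/N$. As $n\ge2kL$, the second term in (3) is at most $N/2$ for $x\le k$, so it attains the minimum. Hence

$$\eta\le\frac{4608(t+1)L}{n}\le\frac{6400(t+1)L}{(2\ln2)\,n}\le\eta_t.$$

The errors $e_b=d(p_{G_b},\bar p)$ are independent and identically distributed. Let $e$ be their median. At least $s+1$ groups have $e_b\le e$, and these are within $2e$ of one another. The selected group is therefore within $2e$ of at least $s+1$ groups, one of which has $e_b\le e$. Thus $d(\hat p,\bar p)\le3e$.

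For each group, $\mathbb EU_G=v/g$, and Chebyshev's inequality gives $\Pr(Z_G<1/2)\le4D/g$. By (6), $\mathbb Ee_1^2\le(4v+8D)/g$.

Now assume $\eta D\le1$ and let $x\ge128v/g$. By (6) and Markov's inequality, $\Pr(e_1^2>x)\le\frac1{32}+\frac1{32}$. Consequently,

$$\Pr(e^2>x)\le\binom{2s+1}{s+1}\Pr(e_1^2>x)^{s+1}\le4^s16^{-s}\Pr(e_1^2>x)\le A^{-2t}\Pr(e_1^2>x).$$

Integrating over $x\ge128v/g$ bounds the expectation in (5) by $9A^{-2t}(4v+8D)/g$, which is enough.

*Case 2: $n>N/2$.* Let $O$ be the set of omitted neighbors. The sums of $z_j$ and of $r_j-1$ over $G$ are the negatives of their sums over $O$. We prove (5) for two values of $\eta$, the smaller of which is at most $\eta_t$.

First take $\eta=16(N-n)/N$. Cauchy–Schwarz gives $U_G\le(N-n)Nv/n^2\le\eta v/4$, and likewise $(Z_G-1)^2\le\eta D/4$. If $\eta D\le1$, then $Z_G\ge1/2$, and (6) gives $d^2(\hat p,\bar p)\le\eta v$ for every sample.

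For the second value, put $\beta=1/\ln(1/q)$. We use two published inequalities.

- For a uniform permutation $\sigma$ of $\{1,\dots,N\}$ and nonnegative functions $f_j$, one has $\mathbb E\prod_jf_j(\sigma(j))\le\prod_j\big(\mathbb Ef_j(\sigma(j))^2\big)^{1/2}$ (Carlen, Lieb, and Loss 2006).
- For $\xi\sim\mathrm{Bernoulli}(q)$ and real $a$, one has $\mathbb Ee^{a(\xi-q)}\le\exp\Big(\frac{(1-2q)a^2}{4\ln((1-q)/q)}\Big)$ (Kearns and Saul 1998; see Berend and Kontorovich 2013).

For $q<1/2$ we have $-\ln(1-q)\le2q\ln2\le2q\ln(1/q)$, which rearranges to $(1-2q)/\ln((1-q)/q)\le\beta$. Represent $O$ as $\{j:\sigma(j)\le N-n\}$ and take $f_j(u)=\exp\big(a_j(\mathbf1\{u\le N-n\}-q)\big)$. The two inequalities give

$$\mathbb E\exp\Big(\sum_{j\in O}a_j\Big)\le\exp\Big(\frac\beta2\sum_ja_j^2\Big)\qquad\text{whenever }\sum_ja_j=0.$$

Let $x_j$ be vectors with $\sum_jx_j=0$ and $\sum_j\|x_j\|^2=1$, and let $\Gamma$ be an independent standard Gaussian vector. Then

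$$\mathbb E\exp\frac{\|\sum_{j\in O}x_j\|^2}{4\beta}=\mathbb E\exp\frac{\sum_{j\in O}\langle\Gamma,x_j\rangle}{\sqrt{2\beta}}\le\mathbb E\exp\frac{\sum_j\langle\Gamma,x_j\rangle^2}{4}\le\sqrt2.$$

The last step is Jensen's inequality with weights $\|x_j\|^2$.

Put $\omega=16\beta/N$. Apply this bound to the normalized families $(z_j)$ and $(r_j-1)$, and use $n>N/2$. Both $U_G/(\omega v)$ and $(Z_G-1)^2/(\omega D)$ then have exponential moment at most $\sqrt2$. Since $u_+\le e^{u-1}$, for $b=2(t+1)L$ we obtain

$$\mathbb E(U_G-\omega bv)_+\le\omega ve^{-b},\qquad\mathbb E\big((Z_G-1)^2-\omega bD\big)_+\le\omega De^{-b}.$$

These bounds also hold trivially when $v=0$ or $D=0$, respectively.

Take $\eta=8\omega b=256(t+1)L\beta/N$. If $\eta D\le1$, then $\omega bD\le1/8$, so

$$2\cdot\mathbf1\{Z_G<1/2\}\le16\big((Z_G-1)^2-\omega bD\big)_+.$$

By (6), the expectation in (5) is at most $\omega e^{-b}(4v+16D)$. Finally, $e^{-b}\le A^{-2t}$ and $16\omega\le\eta$. $\square$

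The next lemma is a version of the Hellinger chain rule (Jayram 2009; Foster et al. 2024). We include a short proof.

**Lemma 5 (Accumulation of errors).** *Let $P$ and $Q$ be laws of a finite sequence $X_1,\dots,X_T$, generated by conditional kernels $P_u$ and $Q_u$. Then*

$$\mathrm{TV}(P,Q)^2\le8\,\mathbb E_P\sum_ud^2(P_u,Q_u).$$

**Proof.** Work under $P$, and let $M_u=\prod_{u'\le u}\sqrt{Q_{u'}(X_{u'})/P_{u'}(X_{u'})}$. Then $M_u^2$ is a supermartingale, and the conditional mean of $M_u$ is $M_{u-1}(1-d^2(P_u,Q_u)/2)$.

Let $\tau$ be the first $u$ with $M_u>2$, or $T$ if there is none. Since $\mathbb EM_\tau^2\le1$,

$$\mathbb E(M_\tau-1)^2\le2(1-\mathbb EM_\tau)=\mathbb E\sum_{u\le\tau}M_{u-1}d^2(P_u,Q_u)\le2\,\mathbb E\sum_ud^2(P_u,Q_u).$$

Whether or not $M$ exceeds $2$, we have $(1-M_T^2)_+\le2|M_\tau-1|$. The left side has expectation $\mathrm{TV}(P,Q)$, so Cauchy–Schwarz finishes the proof. $\square$

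**Proof of Theorem 1.** Fix $t$ and put

$$x=\sum_\theta N_\theta\kappa_\theta\eta_{\theta,t}=6400\sum_\theta\kappa_\theta\psi_\theta(t+1).$$

Below, $\ell$ ranges over the slots of all partly modeled frames, and each quantity refers to the frame of $\ell$. Call a history of depth $u$ *regular* if $\bar w>0$ and $\eta_uD\le1$.

Since $\eta_u$ is nondecreasing in $u$, Lemma 1, Doob's maximal inequality, and a union bound give, for every $\pi$,

$$\bar{\mathbb P}^\pi\big(\text{some }h_u^\ell\text{ with }u\le t\text{ is not regular}\big)\le x.$$

Consider the problem in which slots follow $\hat p$ at regular histories and $\bar p$ elsewhere. It gives the same probability as the extrapolated problem to every trajectory whose histories are all regular. Apply Lemma 5 to this problem and the pooled one, revealing one random draw at a time. Through step $t$, the pooled and extrapolated laws are then within distance $x+\sqrt{8\mathcal E(\pi)}$, where

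$$\mathcal E(\pi)=\bar{\mathbb E}^\pi\sum_{u\le t}\sum_\ell\mathbf1\{h_u^\ell\text{ regular}\}\,d^2\big(\hat p(\cdot\mid h_u^\ell),\bar p(\cdot\mid h_u^\ell)\big).$$

For a history $h$ of depth $u$, let $X(h)=\mathbf1\{h\text{ regular}\}\big(d^2(\hat p,\bar p)-\eta_uv\big)_+$. By Lemma 1,

$$\mathcal E(\pi)\le x+\sum_{u\le t}\sum_\ell\bar{\mathbb E}^\pi X(h_u^\ell).$$

We remove the dependence on $\pi$ by comparison with fixed action sequences, as in Kearns, Mansour, and Ng (1999). A policy contributes factors of at most $1$ to the probability of a trajectory. Therefore

$$\bar{\mathbb E}^\pi X(h_u^\ell)\le\sum_{\alpha\in A_i^u}\bar{\mathbb E}^\alpha X(h_u^\ell),$$

where $\alpha$ is executed regardless of observations.

The laws $\bar{\mathbb P}^\alpha$ do not depend on the sample, and Lemma 1 gives $\bar{\mathbb E}^\alpha[v(h_u^\ell)+D(h_u^\ell)]\le2\kappa_\theta$. By Lemma 4,

$$\mathbb E\sup_\pi\mathcal E(\pi)\le x+\sum_{u\le t}A^uA^{-2u}\cdot2x\le5x.$$

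By Jensen's inequality, the expected supremum of the distance between the pooled and extrapolated laws is at most $\min\{1,x+\sqrt{40x}\}\le7.5\sqrt x$. Adding the bound of Lemma 3 proves the theorem. $\square$

## Appendix B. Proof for Theorem 2

**Proof.** Let $\hat J$ denote value in the extrapolated problem. Since $\hat\pi$ maximizes $\hat J$, its regret is at most

$$2\sup_\pi|J(\pi)-\hat J(\pi)|\le2\Delta\sum_{t<k}\gamma^t\sup_\pi\delta_t(\pi).$$

Take expectations and apply Theorem 1. The function $f(x)=\sqrt{\sum_\theta\kappa_\theta\psi_\theta(x)}$ is concave and nondecreasing. Expanding $H^2$ shows that $\sum_{t<k}(t+1)\gamma^t\le H^2$. Jensen's inequality then gives

$$\sum_{t<k}\gamma^tf(t+1)\le Hf(H).$$

This proves the second bound in the minimum. The first holds for every policy. $\square$

## Appendix C. Proof for Theorem 3

**Strategy.** The subject must choose among exponentially many locations. All but one are made worse by a small group of neighbors. With constant probability, the planner misses one of these groups entirely and cannot tell its location from the best one.

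**Proof.** Put $\tau=\lfloor H/2\rfloor$, $K=A^\tau$, and $q=1-n/N\ge1/K$. Define

$$c=\max\Big\{1,\Big\lfloor\tfrac12\min\Big\{N-n,\frac{\ln K}{\ln(1/q)}\Big\}\Big\rfloor\Big\},\qquad p=\frac c{4N},\qquad\delta=\frac{\min\{1,\sqrt\kappa\}}4.$$

Since $\tau\ge H/4$ and $\ln A\ge L/3$, we have $\ln K\ge HL/12$. Hence $c\ge\psi(H)/48$.

*The environment.* During the first $\tau$ steps, the subject's actions lead down an $A$-ary tree to one of $K$ leaves. At the leaf, the subject wins if at most $T$ neighbors are active, with $T$ chosen below. A win pays $\Delta$ at that step and at every later step. All other rewards are zero, and the observation is constant. A win is thus worth at least $\Delta(H-\tau)\ge\Delta H/2$.

*The population.* Choose a leaf $z^*$ uniformly and set $M_{z^*}=\varnothing$. For every other leaf $z$, independently choose a uniformly random set $M_z$ of $c$ neighbors.

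Neighbor $j$ is absent until it first sees a leaf $z$. At that step it is present and active with probability $p+\delta\mathbf1\{j\in M_z\}\le1/2$. It then leaves for good.

Under any probe, neighbors differ only at that one step. Their activity probabilities there have mean in $[p,1/2]$ and variance at most $c\delta^2/N$. The heterogeneity is therefore at most

$$\frac{c\delta^2/N}{p/2}=8\delta^2\le\kappa.$$

*The cost of a wrong leaf.* Raise the activity probabilities of $c$ neighbors from $p$ to $p+\delta$, one at a time. At the $e$-th change, let $X_e$ be the number active among the other $N-1$ neighbors. The probability of winning falls in total by

$$\mathrm{gap}(T)=\delta\sum_{e=1}^c\Pr(X_e=T).$$

Each $X_e$ has mean in $[\mu,\mu+c\delta]$, where $\mu=(N-1)p$. Its variance is at most its mean, which is at most $c/2$. By Chebyshev's inequality, it lies in $[\mu-\sqrt c,\ \mu+c\delta+\sqrt c]$ with probability at least $1/2$.

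This interval contains at most $c\delta+3\sqrt c$ integers. One of them, which we take as $T$, satisfies

$$\mathrm{gap}(T)\ge\frac{c\delta/2}{c\delta+3\sqrt c}\ge\frac{\min\{1,\delta\sqrt c\}}8\ge\frac{\min\{1,\sqrt{\kappa c}\}}{32}.\tag{7}$$

The threshold does not depend on $z^*$ or on the sets $M_z$.

*The probability of a wrong leaf.* Condition on the planner's randomness, including any used by its policy. We may assume that it inspects exactly $n$ distinct neighbors. An inspection reveals which sets $M_z$ contain that neighbor.

Given $z^*$, these sets are independent and exchangeable. However the planner chooses whom to inspect, the membership sequences it sees are therefore independent across leaves, each distributed as $n$ draws without replacement.

Call a leaf $z$ *clean* if no inspected neighbor belongs to $M_z$. The leaf $z^*$ is always clean. Any other leaf is clean with probability

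$$\rho=\prod_{e=0}^{c-1}\frac{N-n-e}{N-e}.$$

If $c=1$, then $\rho=q\ge1/K$. Otherwise $c\le(N-n)/2$, so each factor is at least $q/(2-q)\ge q^2$, and $\rho\ge q^{2c}\ge1/K$. A second clean leaf thus exists with probability at least

$$1-(1-1/K)^{K-1}\ge1/2.$$

The likelihood of the observed sequences is the same for every clean candidate for $z^*$, and zero for all other candidates. So $z^*$ is conditionally uniform over the clean leaves. Observations supply no further information, and the subject reaches a wrong leaf with probability at least $1/4$.

Combining this with (7), the regret averaged over populations is at least

$$\frac14\cdot\frac{\Delta H}2\cdot\frac{\min\{1,\sqrt{\kappa\psi(H)/48}\}}{32}\ge\frac{\Delta H}{2000}\min\{1,\sqrt{\kappa\psi(H)}\}.$$

Some population attains at least this average. $\square$

## Appendix D. Proofs for Corollaries 1 and 2

**Proof of Corollary 1.** In the stated range, $N-n\ge1$ and $\ln(N/(N-n))\le HL$, so $\psi(H)\ge1$. Hence

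$$\min\{1,32\kappa\}\le\sqrt{32\kappa}\le6\sqrt{\kappa\psi(H)}.$$

Theorem 2 therefore matches Theorem 3 up to an absolute constant. For $2kL\le n\le N/2$, the estimates in Case 1 of Lemma 4 give

$$\frac{NHL}{(2\ln2)\,n}\le\psi(H)\le\frac{NHL}n.\tag{8}$$

$\square$

**Proof of Corollary 2.** If $\lambda mk>N$, the claim follows from the trivial bound $\Delta H$. Assume otherwise.

Put $\phi(\mathrm{NOOP})=1$ and $\phi(y)=\lambda/N$ for the other actions. Then $w_j(h_k)\le\prod_{t<k}\phi(y_t)$ for every $j$. For a probe $\nu$, let $\nu(h_k)$ be the product of its conditional state probabilities along $h_k$. Summing over histories with $\bar w>0$,

$$1+\frac1N\sum_j\chi^2(P_j^\nu\|\bar P^\nu)=\sum_{h_k}\nu(h_k)\frac{\sum_jw_j(h_k)^2}{\sum_jw_j(h_k)}\le\sum_{h_k}\nu(h_k)\prod_{t<k}\phi(y_t)\le\Big(1+\frac{\lambda m}N\Big)^k.$$

The last step sums out the states and actions in reverse order. It follows that $\kappa\le e^{\lambda mk/N}-1\le2\lambda mk/N$.

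The estimate (8) holds for all $H\ge1$ and implies $\psi(H)\ge1$. As in the preceding proof, Theorem 2 then bounds the expected regret by

$$O\big(\Delta H\sqrt{\kappa NHL/n}\big)=O\big(\Delta H\sqrt{\lambda mkHL/n}\big).\qquad\square$$
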